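# On Finding Stable Inf-Stationary Points of a Convex Plus a Concave Function from the Values of the Sum

Claude

*Autonomous unpublished manuscript*

Let $f$ be the sum of a finite convex function and a finite concave function on $E_n$, neither of them assumed smooth. We seek a point at which the entire $\delta$-superdifferential of the concave term, with its sign reversed, lies in the $\varepsilon$-subdifferential of the convex term. Polyakova's $\varepsilon$-inf-stationarity is the case $\delta=0$. Suppose that $f$ is $L$-Lipschitz on a ball of radius $R$ and that, on the boundary, it exceeds its central value by a small explicit margin. For $\gamma=\delta/\varepsilon$ bounded away from $1$, the Metropolis method finds such a point, with any fixed probability less than one, from $O\big(n^5(LR/\varepsilon)^3e^{n\omega(\gamma)}\big)$ values of $f$. It has no access to the two terms. Here $\omega(\gamma)=\gamma s$, where $s$ is the largest root of $(1-\gamma)s=1+\ln s$. We also prove that no randomized method using only local information on the sum has a smaller exponent, even when $LR/\varepsilon=O(n^2)$.

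*Key words:* Quasidifferentiable Functions, Convex Functions, Concave Functions, $\varepsilon$-Subdifferentials, Random Search, Oracle Complexity.

## 1. Introduction

Let
$$f(x)=f_1(x)+f_2(x),$$
where $f_1$ is convex, $f_2$ is concave, and both are finite on the Euclidean space $E_n$. We write $S_r(x)$ for the closed ball with center $x$ and radius $r$. For $\varepsilon,\delta\ge0$ put
$$\underline\partial_\varepsilon f(x)=\{v\mid f_1(z)-f_1(x)\ge (v,z-x)-\varepsilon\ \ \forall z\in E_n\},$$
$$\overline\partial_\delta f(x)=\{w\mid f_2(z)-f_2(x)\le (w,z-x)+\delta\ \ \forall z\in E_n\}.$$
Call $x$ an *$(\varepsilon,\delta)$-inf-stationary* point if
$$-\overline\partial_\delta f(x)\subset\underline\partial_\varepsilon f(x).\tag{1}$$
A point is a global minimizer exactly when (1) holds for all $\delta=\varepsilon\ge0$ (see [7]).

For $\delta=0$, condition (1) is the $\varepsilon$-inf-stationarity of Polyakova [15]. Her main theorem states that, if the Lebesgue set of the initial point is bounded, then the residual of this inclusion tends to zero along the $\varepsilon$-steepest-descent sequence. Each step maximizes the distance to $\underline\partial_\varepsilon f(x)$ over $-\overline\partial_0f(x)$ and then minimizes $f$ globally along a ray. The argument of [2] shows that a step lowers $f$ by at least $\varepsilon$, so the number of steps is in fact finite.

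Two difficulties remain. The steps are nonconvex problems in their own right, and the property obtained is unstable. For example, take $f_1(x)=x^2$, $f_2(x)=-2\max\{0,x\}$ and $0<\varepsilon<1$. The points just to the left of $0$ are $\varepsilon$-inf-stationary, while $0$ and the points just to its right are not.

A positive $\delta$ removes the instability. If both terms are $\Lambda$-Lipschitz, then moving the base point from $x$ to $x'$ changes the tolerance of a slope of norm at most $\Lambda$ by at most $2\Lambda\|x-x'\|$. Hence (1) implies that *every* point of $S_{\delta/(2\Lambda)}(x)$ is $(\varepsilon+\delta)$-inf-stationary. On the other hand, (1) now involves slopes that a method may never have encountered.

Nearly active slopes were used in [14] for the case in which $-f_2$ is a maximum of finitely many smooth functions, and [5] treats the same class by random perturbation. General concave terms are covered in [10]. In [6], a random step using only values of $f$ makes all accumulation points inf-stationary almost surely. These results give exact stationarity in the limit, but no polynomial bound on the work needed to reach (1) for a general $f_2$. Polynomial bounds from function values are known for Goldstein stationarity [11]. That property does not imply (1), as the point $0$ in the example shows.

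In this paper we determine, up to polynomial factors, the cost of reaching (1) when only the sum $f$ can be observed. For $0\le\gamma<1$ let $s_\gamma\ge1$ be the largest root of the convex function
$$q(s)=(1-\gamma)s-1-\ln s,$$
and put
$$\omega(\gamma)=\gamma s_\gamma .$$
The root $s_\gamma$ increases with $\gamma$. We have $\omega(\gamma)\sim\gamma$ as $\gamma\to0$, and $\omega(1/2)\approx2.68$.

Let $\gamma=\delta/\varepsilon$ be bounded away from $1$. Under assumption (A) of Section 2, Theorem 3 shows that $e^{n\omega(\gamma)}$ times a polynomial number of values of $f$ suffices. Theorem 4 shows that the factor $e^{n\omega(\gamma)}$ cannot be avoided. In particular, for polynomially bounded $LR/\varepsilon$, the worst-case cost is polynomial precisely when $\delta/\varepsilon=O(\ln n/n)$.

Several ingredients are borrowed. The method is that of [13], and a temperature of order $\varepsilon/n$ is familiar from the convex case [8]. Escape of a random walk from nonstationary regions was studied in [16], and averaged entropy dissipation is used as a measure of stationarity in [1, 3]. The path comparison follows [4], the injectivity argument is modeled on displacement interpolation [12], and hidden cones of descent appear in [9]. Our contribution is a family of paths adapted to (1), the exponent it yields, and a construction showing that this exponent is exact.

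We begin by restating (1). Put $h=-f_2$. A *witness at $x$* is a function $\varphi=f_1-\ell$, with $\ell$ affine and $\ell\le h$ on $E_n$, such that
$$h(x)-\ell(x)\le\delta,\qquad \inf_{E_n}\varphi<\varphi(x)-\varepsilon .$$
A witness is convex and satisfies $\varphi\ge f$ and $\varphi(x)\le f(x)+\delta$.

**Theorem 1.** *Condition (1) fails at $x$ if and only if there is a witness at $x$.*

**Proof.** *Necessity.* Take $w\in\overline\partial_\delta f(x)$ with $-w\notin\underline\partial_\varepsilon f(x)$, and set $\ell(z)=h(x)-\delta-(w,z-x)$. The first relation gives $\ell\le h$. The second gives a point $y$ with $\varphi(y)<\varphi(x)-\varepsilon$.

*Sufficiency.* Let $-w$ be the gradient of $\ell$. Since $\ell\le h$ and $\ell(x)\ge h(x)-\delta$, we have $w\in\overline\partial_\delta f(x)$. The inequality $\inf\varphi<\varphi(x)-\varepsilon$ says that $-w\notin\underline\partial_\varepsilon f(x)$. ∎

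## 2. A numerical algorithm

Fix $\varepsilon>0$, $\gamma\in[0,1)$, $\delta=\gamma\varepsilon$ and $x_0\in E_n$. We make the following assumption.

**(A)** *Numbers $L$ and $R$ are given, with $N=LR/\varepsilon\ge1$, such that $f$ is $L$-Lipschitz on $\Omega=S_R(x_0)$ and*
$$f(x)>f(x_0)+H\quad\text{whenever }\|x-x_0\|=R,\qquad\text{where } H=\varepsilon(4+\ln N).$$

If the Lebesgue set $\{f\le f(x_0)\}$ is bounded, as in [15], take any ball $\Omega$ containing it in its interior. Since $H\to0$ as $\varepsilon\to0$, (A) then holds for all sufficiently small $\varepsilon$. No bound on $f_1$ or $f_2$ separately is needed. We normalize $f(x_0)=0$.

Choose $\beta\in(0,1)$ and put $\lambda=\ln(22/\beta)$. Let $s>s_\gamma$ be the solution of
$$nq(s)=\lambda,\tag{2}$$
and set
$$T=\frac{\varepsilon}{ns},\qquad d=\frac TL .$$
From (2) we get $(1-\gamma)s>1$ and $ns\ge\lambda$. The first of these inequalities gives $T+\delta<\varepsilon$.

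The method is as follows. Draw $X_0$ uniformly from $S_{\varepsilon/L}(x_0)$. Given $X_k$, put $X_{k+1}=X_k$ with probability $1/2$. Otherwise draw $\zeta$ uniformly from $S_d(X_k)$. If $\zeta\in\Omega$, put $X_{k+1}=\zeta$ with probability
$$\min\{1,\ e^{-(f(\zeta)-f(X_k))/T}\}.$$
In all remaining cases put $X_{k+1}=X_k$. The output $\hat x$ is chosen uniformly from $X_0,\dots,X_{K-1}$. At most $K$ values of $f$ are used.

The chain is reversible with respect to the probability measure
$$\pi(dx)=Z^{-1}e^{-f(x)/T}\,dx\quad\text{on }\Omega,$$
where $Z$ is the normalizing constant. For a bounded Borel function $u$ on $\Omega$ define
$$D_u(x)=\frac1{\operatorname{vol}S_d(0)}\int_{S_d(x)\cap\Omega}(u(\zeta)-u(x))^2\,d\zeta .$$

Let $A$ be the set of points $x\in\Omega$ at which $f(x)\le H-2\varepsilon$ and (1) fails. The pairs $(x,w)$ that violate (1) form a difference of two closed sets. Hence $A$ is $\sigma$-compact, and in particular measurable.

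**Theorem 2.** *Let (A) hold and put $J=\lceil 2n^2sN\rceil$. Then, for every bounded Borel function $u$,*
$$\int_Au^2\,d\pi\le10e^{-\lambda}\int u^2\,d\pi+80J^2e^{n\gamma s}\int D_u\,d\pi .\tag{3}$$

**Proof.** Put $c_j=jT$ and $A_j=\{x\in A\mid c_j\le f(x)<c_{j+1}\}$. Only finitely many of these sets are nonempty. By inner regularity, it is enough to prove (3) with $A$ replaced by $C=\bigcup_jC_j$, where the sets $C_j\subset A_j$ are compact.

*Construction of paths.*Fix $j$, take $x\in C_j$, and let $\varphi$ be a witness at $x$. The set
$$U_\varphi=\{z\mid\varphi(z)<c_{j+1}+\delta\}$$
is open, convex and contains $x$. Since $\varphi\ge f$ and $c_{j+1}+\delta<H-\varepsilon$, it does not meet the boundary of $\Omega$. Thus $U_\varphi\subset\Omega$. It follows that $\varphi$ attains its minimum over $E_n$ in $U_\varphi$, and this minimum is less than $c_{j+1}+\delta-\varepsilon$.

Cover $C_j$ by finitely many such sets. Let $\varphi_1,\dots,\varphi_m$ be the corresponding witnesses and $y_1,\dots,y_m$ their minimizers. For $x\in C_j$ let $i(x)$ be the smallest index minimizing $\varphi_i(x)$, and define
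$$z_t(x)=(1-t)x+t\,y_{i(x)},\qquad0\le t<1 .$$
We have $\varphi_{i(x)}(x)<c_{j+1}+\delta$, so convexity gives
$$f(z_t(x))\le\varphi_{i(x)}(z_t(x))<c_{j+1}+\delta-t\varepsilon .\tag{4}$$
In particular $f(z_t(x))<H-\varepsilon$. Since $d\le\varepsilon/L$, assumption (A) implies that $S_d(z_t(x))\subset\Omega$.

*Injectivity.*

We claim that $z_t$ is injective on $C_j$. This is clear for points with the same index. Suppose that $i=i(x)<i'=i(x')$.

The function $a=\varphi_i-\varphi_{i'}$ is affine, because $f_1$ cancels. By the choice of indices, $a(x)\le0<a(x')$. Moreover, $\varphi_i(y_i)\le\varphi_i(y_{i'})$ and $\varphi_{i'}(y_{i'})\le\varphi_{i'}(y_i)$, so that $a(y_i)\le a(y_{i'})$. Therefore $a(z_t(x))<a(z_t(x'))$, which proves the claim.

*Transport of measure.*

On each part of $C_j$ where the index is constant, $z_t$ is a homothety with ratio $1-t$. By injectivity and (4), every Borel function $v\ge0$ satisfies
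$$\int_{C_j}v(z_t(x))e^{-f(x)/T}dx\le\frac{e^{-c_j/T}}{(1-t)^n}\int_{\Omega\cap\{f<c_{j+1}+\delta-t\varepsilon\}}v(z)\,dz .$$
Now sum over $j$. A given point $z$ occurs on the right only when $c_j>f(z)-T-\delta+t\varepsilon$. The sum of $e^{-c_j/T}$ over these $j$ is at most
$$\frac{e}{1-e^{-1}}\;e^{(\delta-t\varepsilon)/T}e^{-f(z)/T}.$$
Since $e/(1-e^{-1})<5$ and $\varepsilon/T=ns$, we obtain
$$\int_Cv(z_t(x))\,\pi(dx)\le5e^{nb(t)}\int v\,d\pi,\qquad b(t)=s(\gamma-t)-\ln(1-t).\tag{5}$$
Put $t_*=1-1/s$. The function $b$ decreases on $[0,t_*]$, and
$$b(0)=\gamma s,\qquad b(t_*)=-q(s)=-\lambda/n .\tag{6}$$

*Comparison along a path.*

Let $t_k=kt_*/J$ for $0\le k\le J$. Consecutive points $z=z_{t_k}(x)$ and $z'=z_{t_{k+1}}(x)$ are at distance at most $2R/J\le d/n$.

The ball of radius $d(1-\frac1{2n})$ about their midpoint lies in $S_d(z)\cap S_d(z')\subset\Omega$. Its volume is at least half that of $S_d(0)$. Average the inequality
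$$(u(z)-u(z'))^2\le2(u(z)-u(\zeta))^2+2(u(z')-u(\zeta))^2$$
over $\zeta$ in this ball. This gives $(u(z)-u(z'))^2\le4D_u(z)+4D_u(z')$. By the Cauchy–Schwarz inequality,
$$u(x)^2\le2u(z_{t_*}(x))^2+8J\sum_{k=0}^{J-1}\big[D_u(z_{t_k}(x))+D_u(z_{t_{k+1}}(x))\big].$$
Integrating over $C$ and using (5) and (6) proves (3). ∎

**Theorem 3.** *Let (A) hold and let*
$$K\ge2^{15}\beta^{-1}n^5s^3N^3e^{n\gamma s}.\tag{7}$$
*Then, with probability at least $1-\beta$,*
$$-\overline\partial_\delta f(\hat x)\subset\underline\partial_\varepsilon f(\hat x)\qquad\text{and}\qquad f(\hat x)\le f(x_0)+H .$$
*If $\gamma\le\gamma_0<1$, the right-hand side of (7) is at most $Cn^5N^3e^{n\omega(\gamma)}$, where $C$ depends only on $\gamma_0$ and $\beta$.*

**Proof.** Let $P$ be the transition kernel and let $p_k$ be the density of $X_k$ with respect to $\pi$. By reversibility we may take $p_{k+1}(x)=\int p_k(\zeta)P(x,d\zeta)$. Since $f\le\varepsilon$ on the initial ball,
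$$p_k\le\sup p_0\le\frac{Ze^{\varepsilon/T}}{\operatorname{vol}S_{\varepsilon/L}(0)} .$$
Consequently
$$\Pr\{f(X_k)>H-2\varepsilon\}\le N^ne^{-(H-3\varepsilon)/T}\le e^{-ns}\le e^{-\lambda}.\tag{8}$$

Put $\mathcal H_k=\int p_k\ln p_k\,d\pi\ge0$. Since $f\ge-LR$ on $\Omega$, we have
$$\mathcal H_0\le\ln\sup p_0\le n\ln N+ns(N+1)\le2nsN .\tag{9}$$

For a probability measure $\nu$ and a bounded function $u\ge0$,
$$\int u^2\ln u^2\,d\nu-\Big(\int u^2d\nu\Big)\ln\int u^2d\nu\ \ge\ \operatorname{Var}_\nu u .\tag{10}$$
To see this, normalize $\int u^2d\nu=1$ and use $\ln u\ge1-1/u$. The left-hand side is then at least $2(1-\int u\,d\nu)\ge1-(\int u\,d\nu)^2$.

Apply (10) with $u=u_k=\sqrt{p_k}$ and $\nu=P(x,\cdot)$. This measure has mass at least $1/2$ at $x$. Every proposal lying in $\Omega$ is accepted with probability at least $1/e$, because $Ld=T$. Hence
$$\operatorname{Var}_\nu u_k\ge\frac12\int(u_k(\zeta)-u_k(x))^2P(x,d\zeta)\ge\frac{D_{u_k}(x)}{4e}.$$
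Integration with respect to the invariant measure $\pi$ gives
$$\int D_{u_k}\,d\pi\le4e(\mathcal H_k-\mathcal H_{k+1}).$$

Now $\Pr\{X_k\in A\}=\int_Au_k^2\,d\pi$. Average (3) over $k=0,\dots,K-1$, and use (8), (9) and $J\le3n^2sN$. The probability that $\hat x\in A$ or $f(\hat x)>H-2\varepsilon$ is at most
$$11e^{-\lambda}+\frac{640e\,J^2nsN\,e^{n\gamma s}}K\le\frac\beta2+\frac{2^{14}n^5s^3N^3e^{n\gamma s}}K\le\beta .$$

It remains to estimate (7). The solution $s$ of (2) increases with $\gamma$ and with $\lambda/n$, so it is bounded in terms of $\gamma_0$ and $\beta$. This settles the case $\gamma=0$. For $\gamma>0$ we have
$$q'(s_\gamma)=\frac{\ln s_\gamma}{s_\gamma},\qquad\gamma s_\gamma=s_\gamma-1-\ln s_\gamma\le(s_\gamma-1)\ln s_\gamma .$$
Convexity of $q$ then gives
$$n\gamma(s-s_\gamma)\le\frac{\gamma\lambda}{q'(s_\gamma)}\le\lambda(s_\gamma-1).$$
Thus $e^{n\gamma s}\le(22/\beta)^{s_\gamma-1}e^{n\omega(\gamma)}$. ∎

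The method does not depend on how $f$ is split into two terms. Theorem 3 therefore applies to each splitting, although the exceptional event may depend on the splitting.

## 3. A lower bound

A *local method* receives $n,\varepsilon,\delta,x_0,L,R$, chooses query points adaptively and possibly at random, and returns a point. A query at $x$ reveals the germ of $f$ at $x$. This includes the value of $f$ and all its derivatives or generalized gradients there. The method of Section 2 is local.

**Theorem 4.** *For each $\gamma_0\in(0,1)$ there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\gamma\le\gamma_0$. Then there are $\varepsilon,L,R$ with $LR/\varepsilon\le Cn^2$ such that any local method which, using at most $K$ queries, returns an $(\varepsilon,\gamma\varepsilon)$-inf-stationary point with probability at least $1/2$ for every pair $f_1,f_2$ satisfying (A) must have*
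$$K\ge n^{-C}e^{n\omega(\gamma)}-1 .$$

**Proof.** We hide narrow cones of descent in a radial function. Outside these cones, the radial profile itself supplies a witness at points far from the origin. Near the origin, a witness comes from a hidden cone.

*Parameters.*

Put $x_0=0$, $\varepsilon=\max\{1,s_\gamma-1/n\}$ and $\delta=\gamma\varepsilon$. Then
$$1\le\varepsilon\le s_{\gamma_0},\qquad\delta\ge\omega(\gamma)-1/n .$$
Since $q<0$ on $[1,s_\gamma)$, we have $\varepsilon-1-\ln\varepsilon<\delta$. Hence there is a number $\sigma$ with
$$\varepsilon<\sigma\le2\varepsilon,\qquad\sigma-1-\ln\sigma\le\delta .\tag{11}$$
Set
$$\tau=\frac{2\ln n}{n-1},\qquad\theta=\sqrt\tau,\qquad c=\frac2\tau,\qquad\delta'=\delta-11\varepsilon\tau,$$
$$\kappa=\frac{\tau e^{-\delta}}{2\varepsilon},\qquad Y=\frac{3\varepsilon}\kappa,\qquad L=\frac9\tau,\qquad R=4Y .$$
Then $N=216\,\varepsilon e^\delta/\tau^2\le Cn^2$. If $\delta'\le0$, then $n\omega(\gamma)=O(\ln n)$ and there is nothing to prove. We therefore assume $\delta'>0$.

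Let $\mathcal R$ be the set of numbers $e^{j\tau}$, $j=0,1,\dots$, that do not exceed $2\varepsilon$. Choose $n_0\ge100$ so large that $\tau\le1/100$ and $|\mathcal R|\le n$.

Call two unit vectors *$u$-close* if the angle between them is at most $\arcsin u$. Let $\mu(u)$ be the probability that a uniformly distributed unit vector is $u$-close to a given one. This probability is proportional to $\int_0^uv^{n-2}(1-v^2)^{-1/2}dv$, so
$$\mu(au)\le a^{n-1}\mu(u)\qquad(0\le a\le1).\tag{12}$$
Put $Q=\lceil3/\mu(\theta e^\tau)\rceil$, so that $3\le Q\mu(\theta e^\tau)\le4$.

*The functions.*

Let $\psi(\rho)=\rho$ for $0\le\rho\le1$ and $\psi(\rho)=1+\ln\rho$ for $\rho\ge1$. This function is concave, and
$$\psi(\rho)\le\ln r+\rho/r\qquad(\rho\ge0,\ r\ge1).\tag{13}$$

For each $r\in\mathcal R$ draw $Q$ unit vectors, said to be of *type $r$*. All the vectors are independent and uniformly distributed. For $\xi$ of type $r$ write $x_\xi^\perp=x-(\xi,x)\xi$ and put
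$$M_r=\frac{c-1/r}{\sqrt{1-\tau}},\qquad G_\xi(x)=M_r(\xi,x)+\frac{\|x_\xi^\perp\|}{r\theta},$$
$$\ell_\xi(x)=(M_r+1+\kappa)(\xi,x)-\ln r-\delta' .$$
Here $c\le M_r\le3/\tau$. The lower estimate follows from $1-\sqrt{1-\tau}\ge\tau/2$.

With maxima taken over all the drawn vectors, define
$$G(x)=\max\{c\|x\|,\ \max_\xi G_\xi(x)\},\qquad h_0(x)=G(x)+\|x\|-\psi(\|x\|),$$
$$f_1(x)=G(x)+\|x\|+(\|x\|-Y)_+,\qquad h(x)=\max\{h_0(x),\ \max_\xi\ell_\xi(x)\},$$
and let $f_2=-h$. The function $\rho-\psi(\rho)$ is convex and nondecreasing, so $f_1$ and $h$ are convex. Each of them is $(4/\tau+2)$-Lipschitz, and hence $f$ is $L$-Lipschitz.

We have $f(0)=0$ and
$$f_1-h_0=f_0,\qquad\text{where } f_0(x)=\psi(\|x\|)+(\|x\|-Y)_+ .$$
Also $f_1(x)-\ell_\xi(x)\ge(\|x\|-Y)_+-\kappa\|x\|$. Thus $f(x)\ge\|x\|/2-Y$, and $f\ge Y$ on the sphere of radius $R$. Writing $B=\varepsilon e^\delta/\tau\ge100$, we get
$$H/\varepsilon\le4+\ln(216B^2)<6B=Y/\varepsilon .$$
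So (A) holds for every outcome of the drawing.

*Two properties.*

First, the function $M_r\cos\alpha+\sin\alpha/(r\theta)$ equals $c$ at $\alpha=\arcsin\theta$. It decreases from there to $\alpha=\pi$, because $M_r\theta\ge2/\theta$. Hence, for a unit vector $\eta$,
$$G_\xi(\eta)\le c\quad\text{unless $\xi$ and $\eta$ are $\theta$-close.}\tag{14}$$

Second, use $G\ge G_\xi$, inequality (13) with $re^{\delta'}$ in place of $r$, and $\kappa\le\tau e^{-\delta'}/r$. These give
$$h_0(x)-\ell_\xi(x)\ge\frac{\|x_\xi^\perp\|}{r\theta}-\frac{(1+\tau)e^{-\delta'}}r\|x\| .$$
Call $x$ *exposed* if $x\ne0$ and $\|x_\xi^\perp\|\le\theta e^{\tau-\delta'}\|x\|$ for some drawn vector $\xi$. Note also that $h_0(0)>\ell_\xi(0)$. It follows that $h=h_0$ and $f=f_0$ in a neighborhood of every point that is not exposed. By (12), a fixed point is exposed with probability at most
$$2nQ\,\mu(\theta e^{\tau-\delta'})\le8n\,e^{-(n-1)\delta'}.\tag{15}$$

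We now look for a witness at a fixed point $x=\rho\eta$, where $\rho\ge0$ and $\|\eta\|=1$, on the event that $x$ is not exposed.

*The case $\rho\ge2\varepsilon$.*

Put $r=\rho/\sigma\ge1$ and take a subgradient $v$ of $G$ at $x$. Since $G$ is positively homogeneous, $G(z)\ge(v,z)$ for all $z$, with equality at $x$. By (13), the affine function
$$\ell(z)=(v,z)+(1-1/r)(\eta,z)-\ln r$$
satisfies $\ell\le h_0\le h$. By (11),
$$h(x)-\ell(x)=\sigma-1-\ln\sigma\le\delta,$$
$$(f_1-\ell)(x)-(f_1-\ell)(0)\ge\rho/r=\sigma>\varepsilon .$$
Thus $f_1-\ell$ is a witness at $x$.

*The case $\rho<2\varepsilon$.*

Let $r$ be the largest element of $\mathcal R$ not exceeding $\max\{1,\rho\}$. Then
$$\ln r+\rho/r-\psi(\rho)\le e^\tau-1-\tau\le\tau .\tag{16}$$
Consider the following conditions:

1. Some vector of type $r$ is $\theta e^\tau$-close to $\eta$.
2. No drawn vector is $\theta$-close to $\eta$.
3. No vector as in condition 1 is $\theta$-close to another drawn vector.

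Condition 1 fails with probability at most $e^{-3}$. By (12), $nQ\mu(\theta)\le4ne^{-(n-1)\tau}=4/n$, so condition 2 fails with probability at most $4/n$. A union bound over pairs of distinct vectors shows that condition 3 fails with probability at most $16/n$.

Suppose that all three conditions hold. Take $\xi$ as in condition 1, and let $\alpha$ be the angle between $\xi$ and $\eta$. By (14), $G(x)=c\rho$ and $G(\xi)=M_r$. From $\cos\alpha\ge\sqrt{1-\tau e^{2\tau}}$ and $\tau\le1/100$ we obtain
$$\sqrt{1-\tau}-\cos\alpha\le\tfrac43\tau^2,\qquad1-\cos\alpha\le\tau .$$
Since $c=M_r\sqrt{1-\tau}+1/r$, these inequalities and (16) give
$$\begin{aligned}h(x)-\ell_\xi(x)&=\rho\,[\,c+1-(M_r+1+\kappa)\cos\alpha\,]+\ln r+\delta'-\psi(\rho)\\&\le\rho\,(1/r+5\tau)+\ln r+\delta'-\psi(\rho)\\&\le\delta'+\tau+10\varepsilon\tau\le\delta .\end{aligned}$$
Moreover $(f_1-\ell_\xi)(x)\ge f(x)=f_0(x)\ge0$. Since $\ln r\le\ln(2\varepsilon)\le\varepsilon$ and $\delta'<\varepsilon$, we also have
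$$(f_1-\ell_\xi)(Y\xi)=\ln r+\delta'-\kappa Y<-\varepsilon .$$
Thus $f_1-\ell_\xi$ is a witness at $x$.

*Conclusion.*

Fix the internal randomness of the method and run it with the answers supplied by $f_0$. Its queries and its output are then independent of the drawn vectors. If none of these at most $K+1$ points is exposed, the method runs in exactly the same way on $f$.

By (15), the two cases above and Theorem 1, its probability of success, averaged over the drawing, is at most
$$e^{-3}+\frac{20}n+8n(K+1)e^{-(n-1)\delta'} .$$
The first two terms sum to less than $1/4$. If the probability of success is at least $1/2$, it follows that
$$K+1\ge\frac{e^{(n-1)\delta'}}{32n}=\frac{e^{(n-1)\delta}}{32\,n^{22\varepsilon+1}} .$$
Since $\delta\ge\omega(\gamma)-1/n$ and $\delta\le\varepsilon\le s_{\gamma_0}$, the theorem follows. ∎

Together, Theorems 3 and 4 show that, for $\gamma\le\gamma_0$ and success probability $1/2$, the best local method needs $\exp\{n\omega(\gamma)+O(\ln n)\}$ queries on the class of problems satisfying (A) with $LR/\varepsilon\le Cn^2$. The lower bound does not cover methods that can evaluate $f_1$ and $f_2$ separately, and we do not claim that the polynomial factor in (7) is the best possible.
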